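# A Short Proof of MacKay's Robustness Theorem for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

MacKay (1999) has proved that, for two independent sources sharing a symmetric heavy-tailed density, the expected log likelihood underlying the classic ICA algorithm is greatest when the sources are separated. This paper first gives a shorter proof of that theorem, with its cases of equality, for every gain of the tanh non-linearity. The outputs are treated one at a time, using convexity and a single reflection.

Second, the same proof gives a strict comparison for sources whose expected log likelihood diverges.

Third, the argument is extended to any number of sources.

## 1 Blind separation of heavy-tailed sources

Independent component analysis (ICA) seeks a matrix $\mathbf W$, with rows $\mathbf w_i$, whose outputs $\mathbf w_i\cdot\mathbf x$ recover independent sources from a linear mixture $\mathbf x$. The algorithm of Bell and Sejnowski (1995), with non-linearity $-\tanh(\beta s)$, ascends the likelihood of the model

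$$Q(\mathbf x|\mathbf W)=|\det\mathbf W|\prod_i q(\mathbf w_i\cdot\mathbf x),\qquad q(s)\propto[\cosh(\beta s)]^{-1/\beta}. \tag{1}$$

We allow any gain $0<\beta\le\infty$. The value $\beta=\infty$ stands for the step non-linearity, for which $q(s)=\frac12e^{-|s|}$.

Real sources seldom have the density $q$, so it matters whether this likelihood still favours separation. Large kurtosis alone does not ensure that it does (see Forré 2026). MacKay (1999, Theorem 1) proved that it does for two identically distributed sources obeying a heavy-tail condition. His proof, the only one I know for the whole theorem, factorizes $\mathbf W$ into two rotations and a shear, and eliminates the shear and the remaining rotation by separate calculations.

There are three parts to what follows. First, MacKay's theorem is proved without factorizing $\mathbf W$, from an inequality for a single output. No novelty is claimed for inequalities of that kind. Benveniste *et al.* (1980) and Palmer *et al.* (2010) studied the separating optima of such objectives, the latter calling our sources *strongly super-Gaussian*. Averkamp and Houdré (2003) and Eskenazis *et al.* (2018) proved related moment comparisons for Gaussian scale mixtures. Passing from single outputs to a matrix through the lengths of its rows is also a familiar device in ICA (Pham 2000).

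Second, sources of infinite mean, such as Cauchy sources, are discussed.

Third, the restriction to two sources is removed.

The proof of MacKay's theorem is complete in section 2, and assumes none of the results just cited.

## 2 Robustness of the tanh non-linearity

Absorbing the mixing matrix into $\mathbf W$, we may take $\mathbf x$ to be the vector of sources. Angle brackets denote averages over $\mathbf x$.

**Theorem 1 (MacKay)** *Let $P(\mathbf x)=p(x_1)p(x_2)$, where $p$ is a continuous even density satisfying*

$$\frac{d}{ds}\left(\frac1s\frac{d\log p}{ds}\right)>0\quad\text{for all }s>0. \tag{2}$$

*For any gain $0<\beta\le\infty$, put $L(\mathbf W)=\int d^2\mathbf x\,P(\mathbf x)\log Q(\mathbf x|\mathbf W)$. If $|\det\mathbf W|=1$, then*

$$L(\mathbf W)\le L(\mathbf I). \tag{3}$$

*Unless both sides are $-\infty$, equality holds exactly when $\mathbf W$ is a signed permutation matrix.*

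Comment: the signed permutations of determinant 1 are the rotations through multiples of $\pi/2$. The proviso about $-\infty$ is tacit in the original statement and cannot be dropped. Since $\log q(s)+|s|$ is bounded, $L$ is finite at every invertible $\mathbf W$ if $\langle|x_1|\rangle<\infty$, and is $-\infty$ at every invertible $\mathbf W$ otherwise. In the second case (3) is trivial, so we assume the first. Section 3 recovers a strict inequality in the second.

### 2.1 Proof

Call a continuous even function $h$ *heavy* if $h(\sqrt t)$ is strictly convex for $t\ge0$. The derivative of $h(\sqrt t)$ at $t=s^2$ is $h'(s)/(2s)$. So $\log p$ is heavy by (2),[^1] and $f\equiv\log q$ is heavy because $-f'(s)/s$, which is $\tanh(\beta s)/s$ or $1/s$, is strictly decreasing for $s>0$.

For heavy $h$, the function $h(\sqrt t)+h(\sqrt{r^2-t})$ is strictly convex and symmetric about $t=r^2/2$. Hence, on each circle $x_1^2+x_2^2=r^2$,

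$$h(x_1)+h(x_2)\ \text{ is a strictly increasing function of }\ |x_1^2-x_2^2|. \tag{4}$$

We first optimize the direction of each row of $\mathbf W$, and then the lengths.

[^1]: Condition (2) presupposes that $p(s)>0$ for $s\ne0$. Also $p(0)>0$, because a convex function on $(0,\infty)$ cannot tend to $-\infty$ at $0$. So $\log p$ is continuous everywhere.

#### 2.1.1 An unmixed output is best

Define $m(\rho)=\langle f(\rho x_1)\rangle$. Every vector $\mathbf w$ of length $\rho>0$ satisfies

$$\langle f(\mathbf w\cdot\mathbf x)\rangle\le m(\rho), \tag{5}$$

strictly unless $\mathbf w$ lies along a coordinate axis.

**Proof:** Write $\mathbf w=\rho\,(a,b)$, and put

$$\mathbf H=\begin{bmatrix}a&b\\ b&-a\end{bmatrix},\qquad F(\mathbf x)=f(\rho x_1)+f(\rho x_2).$$

Since $(-x_2,x_1)$ is distributed as $(x_1,x_2)$, we have $\langle F(\mathbf x)\rangle=2m(\rho)$ and $\langle F(\mathbf{Hx})\rangle=2\langle f(\mathbf w\cdot\mathbf x)\rangle$. The matrix $\mathbf H$ is a reflection, so it preserves length and area and is its own inverse. Multiplying out the brackets below, and substituting $\mathbf x\to\mathbf{Hx}$ in the two terms containing $P(\mathbf{Hx})$, gives

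$$\int d^2\mathbf x\,\big[P(\mathbf x)-P(\mathbf{Hx})\big]\big[F(\mathbf x)-F(\mathbf{Hx})\big]=4\big[m(\rho)-\langle f(\mathbf w\cdot\mathbf x)\rangle\big]. \tag{6}$$

The two brackets on the left have the same sign, by (4) applied to $\log p(s)$ and to $f(\rho s)$. This proves (5). If $ab\ne0$ then $|a^2-b^2|<1$, so both brackets are positive at any point $\mathbf x=(r,0)$ with $r>0$, where $\mathbf{Hx}=r(a,b)$. By continuity the integral is then positive. ∎

#### 2.1.2 Rows of unit length are best

Let the rows of $\mathbf W$ have lengths $\rho_1$ and $\rho_2$. They span a parallelogram of area 1, so $\rho_1\rho_2\ge1$, and hence $\rho_1+\rho_2\ge2$. Since $f$ is concave and strictly decreasing in $|s|$, the function $m$ is concave and strictly decreasing for $\rho>0$. Therefore

$$L(\mathbf W)=\sum_i\langle f(\mathbf w_i\cdot\mathbf x)\rangle\;\le\; m(\rho_1)+m(\rho_2)\;\le\;2m\!\left(\frac{\rho_1+\rho_2}{2}\right)\;\le\;2m(1)=L(\mathbf I). \tag{7}$$

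Equality requires that each row lie along an axis and that $\rho_1+\rho_2=2$, which with $\rho_1\rho_2\ge1$ forces $\rho_1=\rho_2=1$. An invertible matrix with such rows is a signed permutation. Conversely, a signed permutation leaves $Q$ unchanged. Theorem 1 is proved. ∎

### 2.2 Comments

The proof compares with the original as follows.

1. The shear calculation is gone. MacKay changes basis to diagonalize the shear, symmetrizes the integrand, and rearranges a product of four hyperbolic cosines (his equations 31–37). Here each row is paired with a perpendicular row of its own length, so a shear never has to be analysed. All that remains is the chain (7).

2. The idea of comparing $P$ and $Q$ around circles is MacKay's. Statements (4) and (6) correspond to his equations (39)–(41) and (43), and integrating a product of like-signed differences goes back to Chebyshev (Hardy *et al.* 1934). Using a reflection in place of a rotation makes (6) a single substitution over the whole plane. No polar coordinates, reduction of the angle, or matching of sectors is needed.

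3. No identity special to $\cosh$ is used. The argument needs only that $f$ be heavy, concave and strictly decreasing in $|s|$, with finite averages. This is why all gains, including the step function, are handled at once.

4. For an arbitrary invertible $\mathbf W$, the same chain gives $L(\mathbf W)\le L(|\det\mathbf W|^{1/2}\,\mathbf I)$. So, as MacKay observes, nothing is lost by fixing the determinant.

## 3 Sources with infinite mean

The Cauchy density satisfies (2) but makes both sides of (3) equal to $-\infty$. To compare matrices for such a source, define

$$L_R(\mathbf W)=\int_{|\mathbf x|\le R}d^2\mathbf x\,P(\mathbf x)\log Q(\mathbf x|\mathbf W). \tag{8}$$

All integrals over this disc are finite, and the disc is invariant under $\mathbf H$ and under quarter turns. Section 2.1 therefore applies unchanged, with $\langle\cdot\rangle$ read as integration against $P$ over the disc.

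Thus, with no moment assumption, $L_R(\mathbf W)<L_R(\mathbf I)$ for every $R>0$ and every $\mathbf W$ with $|\det\mathbf W|=1$ that is not a signed permutation.

## 4 More than two sources

Since the rows were treated separately, only inequality (5) needs further work in higher dimensions.

**Theorem 2** *Let $x_1,\dots,x_n$ be independent, with a common density $p$ as in Theorem 1, and suppose that $\langle|x_1|\rangle<\infty$. Put $L(\mathbf W)=\langle\log Q(\mathbf x|\mathbf W)\rangle$. Then $L(\mathbf W)\le L(\mathbf I)$ for every $n\times n$ matrix with $|\det\mathbf W|=1$, with equality exactly for signed permutations.*

### 4.1 Proof

We average over all but two of the sources, and then apply (5).

#### 4.1.1 Averaging $f$ over sources leaves it heavy

Let $\mathcal C$ be the class of even, twice continuously differentiable functions $h$ for which $h'$ and $h''$ are bounded and $-h''$ is strictly decreasing in $|s|$. Its members are heavy, because $h'(s)/s=\int_0^1du\,h''(us)$.

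If $h\in\mathcal C$ and $c\ne0$, then $\bar h(s)=\langle h(s+cx_1)\rangle$ is also in $\mathcal C$. This is a form of Wintner's (1938) theorem on symmetric unimodal convolutions.

**Proof:** The density $p$ is strictly decreasing in $|s|$. Otherwise the strictly convex function $\log p(\sqrt t)$ would eventually increase, and $p$ would not be integrable.

Let $p_c$ be the density of $cx_1$, and put $k=-h''$. Differentiating under the average shows that the even function $\bar h$ has bounded continuous first and second derivatives, with

$$-\bar h''(s)=K(s)\equiv\int du\,k(u)\,p_c(u-s).$$

For $0\le s<s'$, the reflection $u^*=s+s'-u$ gives

$$2\big[K(s)-K(s')\big]=\int du\,\big[k(u)-k(u^*)\big]\big[p_c(u-s)-p_c(u-s')\big]. \tag{9}$$

Both brackets on the right have the sign of $\frac12(s+s')-u$, so $K(s)>K(s')$. ∎

For finite $\beta$ we have $f\in\mathcal C$, since $-f''(s)=\beta/\cosh^2(\beta s)$. For $\beta=\infty$, the function $f$ is heavy, and one averaging puts it in $\mathcal C$, since $-\bar f''=2p_c$. In either case, for any coefficients $w_j$, the function

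$$h(s)=\Big\langle f\Big(s+\sum_{j>2}w_jx_j\Big)\Big\rangle \tag{10}$$

is heavy and grows at most linearly.

#### 4.1.2 Merging two weights improves an output

Suppose that $\mathbf w$ has at least two non-zero entries, say $w_1$ and $w_2$. The proof of (5) used only heaviness and finiteness of the averages, so it applies with the function (10) in place of $f$. It shows that replacing $(w_1,w_2)$ by $(\sqrt{w_1^2+w_2^2},\,0)$ strictly increases $\langle f(\mathbf w\cdot\mathbf x)\rangle$. Repeating this until one non-zero entry is left proves (5), with its strictness, in $n$ dimensions.

By Hadamard's inequality, the row lengths satisfy $\prod_i\rho_i\ge|\det\mathbf W|=1$. Their arithmetic mean $\bar\rho$ is thus at least 1, and equals 1 only if every $\rho_i=1$. Hence

$$L(\mathbf W)\le\sum_i m(\rho_i)\le n\,m(\bar\rho)\le n\,m(1)=L(\mathbf I), \tag{11}$$

with equality exactly when every row is a unit vector along an axis, that is, when $\mathbf W$ is a signed permutation. ∎
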